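# Sharp Risk Bounds for Contrastive Learning from Crowds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how strongly the soft-label contrastive risk used in learning from crowds controls the risk of the downstream mean classifier. The existing bound adds a constant to the contrastive risk. We show that it is false for temperatures above $\tau_0\approx0.82$, and that at all other temperatures it never certifies more than uniform guessing. The correct relation is multiplicative. With $K$ balanced classes, at most $R\ge2$ annotations per instance and batch size $B$, the best temperature-free coefficient of the contrastive risk is $M+O(\sqrt M)$, where
$$M=\max\left\{\min(R,K),\ \frac{K^2}{(B-1)(B-2)}\right\}.$$
It equals $K^2/2$ at $B=3$ and tends to exactly $\min(R,K)$ as $B\to\infty$. The accompanying additive term is at most $2\log(R+1)+1$, which is optimal as a function of $R$ up to an additive constant. A coefficient of order $R$ is necessary for every downstream classifier, linear or not.

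## 1 Introduction

When several people label the same instance, their votes can be summarized by a histogram, called a *soft label*. Anonymous (2026) use these histograms to supervise contrastive learning. Their method, SDSL, attracts two instances in proportion to the overlap of their soft labels, and a linear classifier is then fitted on the representation. Their main theoretical result (Proposition 1 there) relates the risks of the two stages:
$$R_{\rm lin}(f)\le R_{\rm SDSL}(f)+\log\Big((B-1)^{-1}K^2\cosh^2(1/\tau)\max_kP(Y=k)\Big).\tag{1}$$
At the temperature $\tau=0.01$ of their real-data experiments, the $\cosh$ term alone is nearly 200 nats.

One might hope that a more careful proof would remove this term, but soft labels create a real obstacle. Suppose 90 of 100 annotators choose one class and the other ten choose ten different classes. Those ten votes carry a tenth of the weight in the classification loss. They can nevertheless carry ten elevenths of the contrastive target, because a class whose votes are thinly spread is shared by many instances. An encoder can then do well in the first stage while ignoring the majority. We measure the worst-case cost of this effect, together with the cost of a finite batch.

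Our contributions are the following.

- We show that (1) cannot be repaired by changing its temperature term: every such version is false or uninformative (Proposition 1).
- We prove a bound that holds for all class priors, dimensions and batch sizes $B\ge3$, with constants that do not depend on the temperature (Theorem 1). For balanced classes and large batches, the right correction of (1) is to delete the $\cosh$ term and multiply the right side by $\min(R,K)$ (Proposition 2).
- We prove matching lower bounds for balanced classes. Our coefficient is optimal including its leading constant, uniformly in $K$, $R$ and $B$ (Theorem 2). The additive term is also necessary, and no choice of classifier removes the linear dependence on $R$ (Theorem 3).

## 2 Related Work

**Surrogate bounds.** Arora et al. (2019) bound the risk of the mean classifier by the contrastive risk through Jensen's inequality, assuming that the positive is drawn from the anchor's class. Nozawa & Sato (2021) study the dependence on the number of negatives. Bao et al. (2022) obtain a bound with coefficient one and the $\cosh$ term, and (1) adapts their result. Wang et al. (2026) allow general positive pairs. They bound a supervised loss induced by the contrastive loss, at the price of an encoder-dependent discrepancy term which scales as $1/\tau$ in our normalization. Lin & Mei (2025) and Li et al. (2026) derive downstream guarantees from the excess contrastive risk, through approximate sufficiency and calibration respectively. In these works the positive is drawn from a prescribed pair distribution.

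**Weighted contrastive learning.** SDSL extends SupCon (Khosla et al., 2020). Cui et al. (2023) and Zhou et al. (2025) analyze spectral contrastive losses with similarities built from weak labels. Vock et al. (2026) study the softmax loss with general weights normalized within the sample. They characterize when it attains its entropic lower bound, which requires the similarities to equal the logarithms of the weights up to a constant. We measure the contrastive risk from the same lower bound, and one of our examples uses this form of the optimum.

The positives of SDSL have to be found in the batch, and their law is not the mixture of classes prescribed by the anchor's soft label. To our knowledge, (1) is the only earlier downstream bound for this loss, and no earlier surrogate bound identifies the role of the number of annotations.

## 3 Methodology

This section sets up the notation, explains why additive bounds fail and presents the new bounds. All proofs are in Appendix A.

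### 3.1 Preliminaries

An instance $x$ comes with a soft label $s$, the normalized histogram of at most $R$ annotations over $K\ge2$ classes. Arbitrary soft labels are covered by $R=\infty$. The class priors $\pi_k=\mathbb E\,s[k]$ are positive, and the distribution is *balanced* if they all equal $1/K$. In our examples the ground truth is drawn from $s$, so that $P(Y=k)=\pi_k$. An encoder $f$ takes values in the unit sphere of some Euclidean space.

A batch consists of an anchor $(x,s)$ and $m=B-1\ge2$ further pairs $(x_b,s_b)$, all i.i.d. Put
$$\kappa_b=1-\tfrac12\|s-s_b\|_1=\sum_k\min(s[k],s_b[k]),\qquad z_b=\langle f(x),f(x_b)\rangle/\tau,\qquad S=\sum_{b=1}^m\kappa_b.$$
The target is $\alpha_b=\kappa_b/S$, taken to be uniform if $S=0$, and the prediction is $p=\operatorname{softmax}(z_1,\dots,z_m)$. The contrastive risk and its excess over the target entropy are
$$R_{\rm SDSL}(f)=-\mathbb E\sum_b\alpha_b\log p_b,\qquad \mathcal E(f)=R_{\rm SDSL}(f)-\mathbb EH(\alpha)=\mathbb E\,\mathrm{KL}(\alpha\|p).$$
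They differ by a number in $[0,\log m]$ that depends on neither $f$ nor $\tau$.

The mean classifier has rows $\mu_k=\mathbb E[s[k]f(x)]/\pi_k$ and risk
$$R_{\rm lin}(f)=-\mathbb E\sum_ks[k]\log\frac{\exp(\langle f(x),\mu_k\rangle/\tau)}{\sum_j\exp(\langle f(x),\mu_j\rangle/\tau)}.$$
This is the risk that appears in the proof of (1). The statement of (1) omits the factor $1/\tau$ in the logits. For $\tau\le1$, convexity bounds that variant by $\tau R_{\rm lin}(f)+(1-\tau)\log K$, so our upper bounds transfer to it. We write $R_{\rm any}(f)$ for the infimum of the soft-label cross-entropy over all classifiers that depend only on $f(x)$. It is a lower bound for both variants.

We also use the large-batch limit, as in Wang & Isola (2020). Let $\mathbb E'$ average over one non-anchor with the anchor fixed. By the law of large numbers and bounded convergence,
$$R_\infty(f):=\lim_{B\to\infty}\Big(R_{\rm SDSL}(f)+\log\frac Km\Big)=\mathbb E\Big[\log\big(K\,\mathbb E'e^{z}\big)-\frac{\mathbb E'[\kappa z]}{\mathbb E'\kappa}\Big].\tag{2}$$

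### 3.2 Additive Bounds Fail

For balanced classes, (1) reads $R_{\rm lin}\le R_{\rm SDSL}+\log(K/m)+c$ with $c=2\log\cosh(1/\tau)$. No choice of $c=c(\tau)$ makes this both true and informative.

**Proposition 1.** *Fix $\tau>0$.*

*(a) Every distribution, encoder and batch size satisfy $R_{\rm SDSL}(f)+\log(K/m)+1/\tau\ge\log K$.*

*(b) For every $c<1/\tau$ there are $K$, $R$, a balanced distribution and an encoder such that $R_{\rm any}(f)>R_{\rm SDSL}(f)+\log(K/m)+c$ for all large $B$.*

With $w=e^{1/(2\tau)}$, the inequality $2\log\cosh(1/\tau)<1/\tau$ is equivalent to $w^3<w^2+w+1$, that is, to $\tau>\tau_0\approx0.82$. Hence (1) is false for every $\tau>\tau_0$, including $\tau=1$. For $\tau\le\tau_0$ its right side is at least $\log K$, the risk of uniform guessing. The proof of (1) identifies the $\alpha$-weighted mean embedding with $\sum_ks[k]\mu_k$ in its steps (xii) and (xiii), and these vectors differ in general.

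Two classes and two annotators already give a counterexample. Let $s$ be $(1,0)$, $(\frac12,\frac12)$, $(0,1)$ with probabilities $\frac14,\frac12,\frac14$, and let $f=\pm v$ record whether the annotators agree. Then $R_{\rm any}=\log2$, while (2) gives $R_\infty=\log2+\log\cosh(1/\tau)-1/(6\tau)$. This violates (1) for $\tau\ge9$ and large $B$.

### 3.3 A Temperature-Free Bound

Define
$$K_*=\frac1{\min_k\pi_k},\qquad r=K_*\max_{|I|\le R}\sum_{k\in I}\pi_k,\qquad Q=\frac{K_*^2}{(B-1)(B-2)},\qquad M=\max(r,Q).$$
For balanced classes, $K_*=K$ and $r=\min(R,K)$.

**Theorem 1.** *For every distribution, encoder, temperature and batch size $B\ge3$,*
$$R_{\rm lin}(f)\le\big(\sqrt M+18\big)^2\,\mathcal E(f)+2\log(r+1)+1.\tag{3}$$
*If the classes are balanced and $\varepsilon$ is the probability that the annotations of an instance are not unanimous, then also*
$$R_{\rm lin}(f)\le\big(r+10\sqrt Q+16Q\big)\,\mathcal E(f)+\varepsilon\,(1+3\log r).\tag{4}$$

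For balanced classes, the additive term in (3) is at most $2\log(R+1)+1$ however many classes there are. The one in (4) vanishes with the disagreement. Both bounds can therefore certify risks far below $\log K$.

The proof treats each anchor separately. If the anchor overlaps with much of the population, we estimate the softmax normalizer from the batch with one instance left out. This estimate is independent of the omitted instance and cancels in expectation. If the anchor overlaps with little of the population, we move target mass between pairs of instances in the batch. Taking the better argument for each anchor gives the leading constant one in (3).

### 3.4 The Large-Batch Picture

In the limit, no additive term is needed and the bound can be written in the normalization of (1).

**Proposition 2.** *For balanced classes, every encoder and every temperature,*
$$R_{\rm lin}(f)\le\min(R,K)\cdot\lim_{B\to\infty}\Big(R_{\rm SDSL}(f)+\log\frac K{B-1}\Big).$$
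*For $R\ge2$ the factor cannot be decreased, even if a constant depending on $K$ and $R$ is added.*

The case $R=1$ is the usual Jensen argument for the mean classifier (Arora et al., 2019).

## 4 Worst-Case Datasets

We now show that each term of Theorem 1 is needed. Call a pair $(\Lambda,C)$ with $\Lambda\ge0$ *valid* for $(K,R,B)$ if
$$R_{\rm lin}(f)\le\Lambda\,\mathcal E(f)+C$$
holds for all balanced distributions with at most $R$ annotations per instance, all encoders in all dimensions, and all temperatures. Let $\Lambda^*(K,R,B)$ be the infimum of $\Lambda$ over valid pairs. It does not change if $\mathcal E$ is replaced by $R_{\rm SDSL}$.

### 4.1 Batch Size Dependence

**Theorem 2.** *For all $K\ge2$, $R\ge2$ and $B\ge3$,*
$$M-3\sqrt M\ \le\ \max\Big(Q,\ r-\frac{3K}B\Big)\ \le\ \Lambda^*(K,R,B)\ \le\ \big(\sqrt M+18\big)^2.$$
*Moreover, $\Lambda^*(K,R,3)=K^2/2$ and $\lim_{B\to\infty}\Lambda^*(K,R,B)=\min(R,K)$.*

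The optimal coefficient decreases like $K^2/B^2$ until $B\approx K/\sqrt r$ and then levels off at $r$. So the batch size stops mattering earlier when there are more annotations. In the worst case, however, this happens because the plateau is higher, and small batches gain nothing.

### 4.2 Annotation Dependence

**Theorem 3.** *(a) For every finite $R\ge3$ there are infinitely many $K\ge R$ such that, for every $B\ge3$, every valid pair has $C\ge2\log R-2$.*

*(b) Let $R\ge2$ be finite, and let $\Lambda\ge0$ and $C$ depend only on $R$. Suppose that for every $K$, balanced distribution, encoder and temperature, $R_{\rm any}(f)\le\Lambda\mathcal E(f)+C$ holds for all sufficiently large $B$. Then $\Lambda\ge(R+2)/4$.*

Part (a) uses the lines of a projective plane as annotation sets. It shows that the additive term must be about twice the largest possible entropy of a soft label. Part (b) formalizes the example in the introduction, and shows that the factor of order $R$ comes from the SDSL target itself.

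**Limitations.** Our results concern population risks. The lower bounds use balanced classes, high dimensions and, in Section 4, small temperatures. The term $Q$ is proved necessary only for the mean classifier. For the best classifier, we locate the large-batch coefficient only between $(R+2)/4$ and $R$. The lower-order constants are not optimized, and $\mathcal E$ cannot be driven to zero for every label distribution, so (3) and (4) may exceed $\log K$ on a given dataset.

## 5 Conclusion

The SDSL risk does control the downstream risk, uniformly in the temperature, but with a coefficient larger than one. We found this coefficient for the mean classifier up to a lower-order term, for all numbers of classes, annotations and batch sizes. Its exact value for a trained linear classifier remains open.

## AI Use Statement

This paper, including its proofs, was produced by an AI model. It reports no experiments.

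## A Appendix

We use $0\log0=0$ and write
$$\psi(y)=y\log y-y,\qquad D(a\|y)=a\log(a/y)-a+y\ge0,\qquad S_b=S-\kappa_b.$$

### A.1 A Leave-One-Out Inequality

For $\kappa\in[0,1]$ and $h>0$, let
$$J(\kappa,h)=\max_{-\kappa\le\Delta\le1}\big\{\Delta\log h+\psi(\kappa)-\psi(\kappa+\Delta)\big\}\ge0.$$
The maximizer is $\Delta^*=\min(h-\kappa,1)$, and $\partial J/\partial\log h=\Delta^*$. For $h\le\kappa+1$ we have $J(\kappa,h)=D(\kappa\|h)$.

**Lemma 1.** *Let $m\ge2$, let $\kappa_1,\dots,\kappa_m\in[0,1]$ have sum $S>0$, and let $\alpha_b=\kappa_b/S$. For every positive probability vector $p$,*
$$\sum_{b:\,S_b>0}S_b\,J\Big(\kappa_b,\frac{S_b\,p_b}{1-p_b}\Big)\le S(S+6)\,\mathrm{KL}(\alpha\|p).$$

*Proof.* Fix $b$ with $T:=S_b>0$, and write $\kappa=\kappa_b$. For $y\in(0,S)$ and $h=Ty/(S-y)$, we claim that
$$T\,J(\kappa,h)\le(S+3)\,D(\kappa\|y)+3\,D(T\|S-y).\tag{5}$$
Both sides vanish at $y=\kappa$ (in the limit, if $\kappa=0$). Put $v=y-\kappa$. Then $S-y=T-v$ and $h-\kappa=Sv/(T-v)$. For $v\neq0$, the derivative in $y$ of the right side minus the left side is
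$$\frac{Sv}{y(S-y)}\Big(T-v+3-\frac{T\Delta^*}v\Big).$$
It suffices to show that the bracket is nonnegative.

- If $v<0$, then $T\Delta^*/v=TS/(T-v)\le S\le T+1$.
- If $0<v\le1$, then $\Delta^*/v=\min\{S/(T-v),1/v\}\le(S+1)/T$ by the mediant inequality. Hence $T\Delta^*/v\le T+2$.
- If $1<v<T$, then $T\Delta^*/v\le T/v\le T-v+1$, because $(v-1)(T-v)\ge0$.

This proves (5). Take $y=Sp_b$ and sum over $b$. The left side of the lemma is then at most
$$S(S+3)\,\mathrm{KL}(\alpha\|p)+3S\sum_bD(1-\alpha_b\|1-p_b).$$

It remains to show that the last sum is at most $\mathrm{KL}(\alpha\|p)=\sum_bD(\alpha_b\|p_b)$. This is an instance of the contraction of relative entropy in Cohen et al. (1993), and we include a direct proof. Taylor's formula gives
$$D(a\|y)=\int_0^1\frac{(1-t)(a-y)^2}{y+t(a-y)}\,dt.$$
So it is enough to prove $\sum_b\delta_b^2/(1-w_b)\le X:=\sum_b\delta_b^2/w_b$ whenever $w$ is a positive probability vector and $\sum_b\delta_b=0$. Applying Cauchy–Schwarz to $\delta_b=-\sum_{c\ne b}\delta_c$ gives $\delta_b^2/(1-w_b)\le X-\delta_b^2/w_b$. This rearranges to $\delta_b^2/(1-w_b)\le w_bX$, and we sum over $b$. □

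### A.2 Proofs of the Upper Bounds

Fix the anchor $(x,s)$. Let $\ell$ be its classification loss, and let $\mathcal E_x$ be the conditional expectation of $\mathrm{KL}(\alpha\|p)$. We regard $\kappa$ and $z$ as functions of one non-anchor $(x',s')$. A subscript $b$ or $c$ denotes evaluation at that member of the batch. Set
$$\mathbb E_*=K_*\mathbb E',\qquad t_k=\frac{s'[k]}{K_*\pi_k}\le s'[k],\qquad \bar\phi_k=\mathbb E_*[t_k\phi]\ \text{ for a function }\phi.$$
Then $\mathbb E_*t_k=1$, and $\bar z_k=\langle f(x),\mu_k\rangle/\tau$ is the $k$th logit. With $q=\operatorname{softmax}(\bar z)$, define
$$\sigma=\sum_ks[k]t_k,\qquad \nu=\sum_kq_kt_k,\qquad\rho=\mathbb E_*\kappa,\qquad\Gamma=\mathbb E_*[\sigma\log(1/\kappa)].$$
We have $0\le\sigma\le\kappa\le1$, $0<\nu\le1$ and $\mathbb E_*\sigma=\mathbb E_*\nu=1$. Moreover,
$$1\le\rho\overset{\rm(i)}\le r,\qquad\Gamma\overset{\rm(ii)}\le\log r,\qquad \ell\overset{\rm(iii)}=\mathbb E_*[(\nu-\sigma)z]+H(q)\overset{\rm(iv)}\le\mathbb E_*[(\nu-\sigma)z-\nu\log\nu],\tag{6}$$
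for the following reasons.

(i) We have $\kappa\le\sum_{k:s[k]>0}s'[k]$, and this sum has at most $R$ terms.

(ii) A positive overlap is at least $1/R$, so $\Gamma\le\log R$. Jensen's inequality gives $\Gamma\le\log\mathbb E_*[\sigma/\kappa]\le\log K_*$, with $0/0=0$. Finally, $r\ge\min(R,K_*)$.

(iii) This is the identity $\log\sum_ke^{\bar z_k}=\sum_kq_k\bar z_k+H(q)$.

(iv) The function $-y\log y$ is concave and vanishes at $0$, and $\sum_kt_k\le1$. Hence $-\nu\log\nu\ge-\sum_kt_kq_k\log q_k$.

**Lemma 2.** *Let $\chi(\rho)=\rho\log\rho-(\rho-1)\log(\rho-1)$, so that $\chi(1)=0$ and $\chi(\rho)\le1+\log\rho$. Then*
$$\ell\le\big(\rho+10\sqrt Q+16Q/\rho\big)\,\mathcal E_x+\chi(\rho)+\Gamma.$$

*Proof.* Let $\Delta=\nu-\sigma$. It lies in $[-\kappa,1]$ and has mean zero. Let $w(y)=y/((y+1)(y+7))$. Since $J\ge0$ and $S\le S_b+1$, Lemma 1 gives
$$\mathrm{KL}(\alpha\|p)\ge\sum_{b:\,S_b>0}w(S_b)\Big[\Delta_b\Big(z_b+\log\frac{S_b}{\sum_{c\ne b}e^{z_c}}\Big)+\psi(\kappa_b)-\psi(\kappa_b+\Delta_b)\Big].$$
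This also holds when $S=0$, as the sum is then empty. Both $w(S_b)$ and the logarithm are independent of the $b$th instance, and their product is bounded. The logarithm therefore disappears in expectation:
$$\mathcal E_x\ge\frac{m\,\mathbb Ew(S_1)}{K_*}\,\Xi,\qquad\Xi:=\mathbb E_*[\Delta z+\psi(\kappa)-\psi(\kappa+\Delta)].$$

Put $\bar\kappa=\rho/K_*$ and $V=\sum_{b\ge3}\kappa_b$. By symmetry, $S_1\le V+1$ and Jensen's inequality,
$$\mathbb Ew(S_1)\ge(m-1)\,\mathbb E\frac{\kappa_2}{(V+2)(V+8)}\ge\frac{(m-1)\bar\kappa}{((m-2)\bar\kappa+2)((m-2)\bar\kappa+8)}.$$
Consequently,
$$\Xi\le\frac{(m-2)^2\rho+10(m-2)K_*+16K_*^2/\rho}{m(m-1)}\,\mathcal E_x\le\big(\rho+10\sqrt Q+16Q/\rho\big)\mathcal E_x.$$

To bound $\Xi$ from below, let $\delta=\kappa-\sigma\in[0,\kappa]$. Then $\kappa+\Delta=\delta+\nu$ and $\mathbb E_*\delta=\rho-1$, so
$$\begin{aligned}\mathbb E_*[\psi(\kappa+\Delta)-\psi(\kappa)]&=\mathbb E_*\Big[\nu\log\nu+\nu\log\frac{\delta+\nu}\nu+\delta\log\frac{\delta+\nu}\kappa\Big]+\Gamma\\&\le\mathbb E_*[\nu\log\nu]+\log\rho+(\rho-1)\log\frac\rho{\rho-1}+\Gamma.\end{aligned}$$
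The inequality uses $\kappa\ge\delta$ and two applications of Jensen's inequality. Together with (6), it yields $\Xi\ge\ell-\chi(\rho)-\Gamma$. □

**Lemma 3.** *We have*
$$\ell\le\frac{\big(K_*+(m-2)(\rho+2)\big)^2}{m(m-1)}\,\mathcal E_x+1+\log(\rho+2)+\Gamma.$$

*Proof.* We construct a flow of target mass between members of the batch, and bound the divergence from below by the gain in score along this flow.

*The flow.* For a class $j$ and batch indices $b\ne c$, define
$$\sigma^j=\sum_{k\ne j}s[k]t_k,\qquad V^j_{bc}=\sum_{i\ne b,c}(\kappa_i+2t_{ji}),\qquad F^j_{bc}=\frac{\sigma^j_b\,t_{jc}}{(1+V^j_{bc})^2},$$
where $t_{ji}$ is the value of $t_j$ at the $i$th instance. We claim that, if $S>0$,
$$\sum_{c:\,c\ne b}F^j_{bc}\le\alpha_b,\qquad\sum_{b:\,b\ne c}F^j_{bc}\le\frac{2t_{jc}}S.\tag{7}$$

For the first inequality we may assume $\sigma^j_b>0$. We have $\sigma^j_b\le\min(\kappa_b,1-s[j])$ and $\kappa_c\le s[j]+1-t_{jc}$. Hence, for every $c\ne b$,
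$$\alpha_b\ge\frac{\sigma_b^j}{\sigma_b^j+S_b}\ge\frac{\sigma^j_b}{2-t_{jc}+V^j_{bc}}\ge\frac{\sigma^j_b}{(2-t_{jc})(1+V^j_{bc})}.$$
Thus $F^j_{bc}\le\alpha_by_c/(1+V^j_{bc})$, where $y_c=t_{jc}(2-t_{jc})\le\min(1,2t_{jc})$. Since $1+V^j_{bc}\ge\sum_{i\ne b}y_i$, summing over $c$ gives the first inequality.

The second inequality is trivial if $S_c=0$. Otherwise $1+V^j_{bc}\ge\max(S_c,S/2)$ gives $F^j_{bc}\le(\kappa_b/S_c)(2t_{jc}/S)$, and we sum over $b$.

By Jensen's inequality,
$$\gamma_j:=\mathbb E(1+V^j_{12})^{-2}\ge\gamma:=\big(1+(m-2)(\rho+2)/K_*\big)^{-2}.$$
Let $F=\sum_jq_j(\gamma/\gamma_j)F^j$. By (7), the outflow $O_b=S\sum_cF_{bc}$ and the inflow $I_b=S\sum_cF_{cb}$ satisfy $O_b\le\kappa_b$ and $I_b\le2\nu_b$.

*The gain in one batch.* For $y>0$, $0\le O\le\kappa$ and $0\le I\le2\nu$,
$$D(\kappa\|y)\ge I\log\frac y{\kappa+2\nu}+O\Big(\log\frac\kappa y-1\Big),\tag{8}$$
where the last term is zero if $\kappa=0$. Indeed, at most one of the two terms is positive, so it suffices to bound each one separately. The second is at most $D(\kappa\|y)$ by the definition of $D$. For the first, when $y\ge\kappa+2\nu$,
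$$D(\kappa\|y)\ge\int_{\kappa+2\nu}^y\frac{a-\kappa}a\,da\ge2\nu\log\frac y{\kappa+2\nu}.$$

Set $u=z-\log(\kappa+2\nu)$ and, where $\kappa>0$, $v=z-\log\kappa+1$. Apply (8) with $y=Sp_b$ and sum over $b$. The softmax normalizer cancels because $\sum_bI_b=\sum_bO_b$, and we obtain
$$\mathrm{KL}(\alpha\|p)\ge\sum_{b\ne c}F_{bc}(u_c-v_b).$$
This also holds when $S=0$, since then $F=0$.

*Taking expectations.* If $s[k]>0$, then $\bar v_k$ is finite because $\kappa\ge s[k]t_k$, and $\bar u_k\le\bar v_k$. Let $k$ range over these classes. By independence,
$$\mathcal E_x\ge\frac\gamma Q\sum_j\sum_{k\ne j}q_js[k](\bar u_j-\bar v_k)\ge\frac\gamma Q\sum_{j,k}q_js[k](\bar u_j-\bar v_k)=\frac\gamma Q\,\mathbb E_*[\nu u-\sigma v].$$
By (6) and Jensen's inequality,
$$\mathbb E_*[\nu u-\sigma v]\ge\ell-\mathbb E_*\Big[\nu\log\frac{\kappa+2\nu}\nu\Big]-\Gamma-1\ge\ell-\log(\rho+2)-\Gamma-1.$$
The coefficient in the statement is $Q/\gamma$. □

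**Proof of Theorem 1.** If $\rho\ge16$, then $16\le\rho\le M$. Hence $\rho+16Q/\rho\le\rho+16M/\rho\le M+16$, and the coefficient in Lemma 2 is at most $M+10\sqrt M+16$. If $\rho<16$, the coefficient in Lemma 3 is at most $(\sqrt Q+18)^2$. By (6), the additive term in either case is at most $1+\log(r+2)+\log r\le1+2\log(r+1)$. Averaging over the anchor proves (3).

For (4), use Lemma 2 for every anchor. With balanced classes a unanimous anchor has $\rho=1$, so $\mathbb E\chi(\rho)\le\varepsilon(1+\log r)$. Since $\kappa\ge s[k]s'[k]$ for every $k$,
$$\mathbb E\Gamma\le K\sum_k\mathbb E\Big[s[k]s'[k]\log\frac1{s[k]s'[k]}\Big]=2\,\mathbb EH(s)\le2\varepsilon\log r.\qquad\square$$

**Proof of Proposition 2 (inequality).** Let $Z=\mathbb E_*e^z$. The anchor contributes $\ell_\infty=\log Z-\mathbb E_*[\kappa z]/\rho$ to (2). Jensen's inequality gives $\sum_ke^{\bar z_k}\le Z$, so $\ell\le\log Z-\mathbb E_*[\sigma z]$. If $r=1$, then $\kappa=\sigma$ and we are done.

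Otherwise let $w=(r\kappa/\rho-\sigma)/(r-1)$. Then $w\ge0$ and $\mathbb E_*w=1$. Two more applications of Jensen's inequality give
$$\frac{r\ell_\infty-\ell}{r-1}\ge\log Z-\mathbb E_*[wz]\ge-\mathbb E_*[w\log w]\ge-\log\mathbb E_*w^2.$$
Put $\lambda=r/(r-1)\in(1,2]$ and $y=1-1/\rho$. Then $w=\sigma(1-\lambda y)+(\kappa-\sigma)\lambda/\rho$. The weights $\sigma$ and $\kappa-\sigma$ are nonnegative with sum at most one, so convexity of the square gives
$$\mathbb E_*w^2\le(1-\lambda y)^2+(\rho-1)\lambda^2/\rho^2=1-\lambda y(2-\lambda)\le1.$$
Hence $\ell\le r\ell_\infty$. Sharpness is proved in the next subsection. □

### A.3 Proofs of the Lower Bounds

In this subsection, vectors $v$ with distinct subscripts are orthonormal, and $e_k$ is the unanimous label for class $k$.

**Proof of Theorem 2.** Fix an integer $2\le t\le r$, a number $\eta\in(0,1)$ and an integer $n\geq1$. Let $u$ be the uniform label on $[t]$. Draw the label as

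- $u$ with probability $(1-\eta)t/K$;
- $e_k$ with probability $\eta/K$, for each $k\le t$;
- $e_k$ with probability $1/K$, for each $k>t$.

This distribution is balanced. An instance consists of its label and an independent uniform index $i\in[n]$. Call it a *core* instance if its label is one of $u,e_2,\dots,e_t$. The encoder sends core instances to $v_0$ and all others to $v_i$.

We have $\mu_2=\dots=\mu_t=v_0$ and $\langle v_0,\mu_1\rangle=1-\eta$. An anchor labeled $u$ therefore has classification loss at least $\eta/(t\tau)$, and
$$\tau R_{\rm lin}(f)\ge\eta(1-\eta)/K.\tag{9}$$
As $\tau\to0$, $\tau\mathcal E(f)$ tends to the expectation of
$$G=\max_b\langle f(x),f(x_b)\rangle-\sum_b\alpha_b\langle f(x),f(x_b)\rangle\in[0,1].$$
For a non-core anchor, $G=0$ unless another instance has the same index, an event of probability at most $m/n$. For a core anchor, the law of $G$ does not depend on $n$. Letting $\tau\to0$ and then $n\to\infty$, we find that every valid pair satisfies
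$$\eta(1-\eta)/K\le\Lambda\,\mathbb E[G\,\mathbb 1(\text{core anchor})].\tag{10}$$
For an anchor labeled $u$, $G$ is zero if no non-anchor is a core instance. Otherwise it is the total target weight of the instances labeled $e_1$.

*The bound $Q$.* Take $t=2$ and let $\eta\to1$. An anchor labeled $e_2$ overlaps exactly with the core instances, so it has $G=0$. An anchor labeled $u$ has probability $2(1-\eta)/K$. Let $N_1,N_2$ count the classes $1,2$ among $m$ uniform draws from $[K]$. The conditional mean of $G$ for this anchor tends to
$$\mathbb E\Big[\frac{N_1}{N_1+N_2}\mathbb 1(N_1N_2\ge1)\Big]=\frac12P(N_1N_2\ge1)\le\frac12\mathbb E[N_1N_2]=\frac1{2Q}.$$
Dividing (10) by $1-\eta$ and passing to the limit gives $\Lambda\ge Q$.

*The bound $r-3K/B$.* Take $t=r$ and let $\eta\to0$ with $K$ and $B$ fixed. Anchors labeled $e_2,\dots,e_r$ have probability $O(\eta)$. They have $G=0$ unless some non-anchor has a label among $e_1,\dots,e_r$, so they contribute $O(\eta^2)$.

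For an anchor labeled $u$, up to an error $O(\eta^2)$ we need only consider batches in which exactly one label lies among $e_1,\dots,e_r$ and that label is $e_1$. With $\theta=r/K$ and $N\sim\mathrm{Bin}(m-1,\theta)$, this gives
$$\mathbb E[G\,\mathbb 1(\text{core anchor})]=\theta\,\frac{m\eta}K\,\mathbb E\frac{\mathbb 1(N\ge1)}{1+rN}+O(\eta^2).$$
We now use
$$\frac{\mathbb 1(N\ge1)}{1+rN}\le\frac1r\Big(\frac1{N+1}+\frac3{(N+1)(N+2)}\Big),$$
together with the standard binomial estimates
$$\mathbb E\frac1{N+1}\le\frac1{m\theta},\qquad\mathbb E\frac1{(N+1)(N+2)}\le\frac1{m(m+1)\theta^2}.$$
Dividing (10) by $\eta$ and passing to the limit gives $\Lambda\ge r/(1+3K/(Br))\ge r-3K/B$.

Since $K/B\le\sqrt M$, these two bounds imply $\Lambda^*\ge M-3\sqrt M$. The upper bound is (3). At $B=3$ the coefficient in Lemma 3 is $Q=K^2/2$, and as $B\to\infty$ the coefficient in (4) tends to $r$. Both match the lower bounds. □

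**Proof of Proposition 2 (sharpness).** Use the same construction with $t=r$, and evaluate (2). A non-core anchor contributes at most $\log K+\log(1+e^{1/\tau}/n)$. A core anchor contributes at most
$$\log K+\frac{\mathbb E'[\kappa\,\mathbb 1(\text{non-core})]}{\tau\,\mathbb E'\kappa}.$$
The fraction vanishes unless the anchor is labeled $u$. In that case its numerator is $\eta/(rK)$, and $\mathbb E'\kappa\ge P(s=u)$. Hence $\limsup_{n\to\infty}R_\infty(f)\le\log K+\eta/(rK\tau)$. Comparing with (9) as $\tau\to0$ shows that the factor must be at least $r(1-\eta)$. Finally let $\eta\to0$. □

**Proof of Proposition 1.** (a) We have $\sum_b\alpha_bz_b\le1/\tau$. By Jensen's inequality, $\mathbb E\log\sum_be^{z_b}\ge\log m+\|\mathbb Ef\|^2/\tau\ge\log m$. Hence $R_{\rm SDSL}(f)\ge\log m-1/\tau$.

(b) Take positive integers $a,n,N$, and set $R=a+n$ and $K=RN$. Split the classes into a pool of size $aN$ and $N$ blocks of size $n$. An instance is a uniformly random pair $(y,A)$ of a pool class and a block. It receives $a$ votes for $y$ and one vote for each class in $A$. Every class then has prior $1/K$.

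Let $f(y,A)=v_A$. The best prediction from $f$ is $\mathbb E[s\mid A]$, whose entropy is
$$R_{\rm any}(f)=\log K-\frac nR\log N=\log R+\frac aR\log N.\tag{11}$$
The overlap is $\kappa=\big(a\mathbb 1(y=y')+n\mathbb 1(A=A')\big)/R$. Therefore $\mathbb E'\kappa=(n+1)/K$ and $\mathbb E'[\kappa\mathbb 1(A=A')]\ge n/K$. By (2),
$$R_\infty(f)\le\log K+\log\Big(1+\frac{e^{1/\tau}}N\Big)-\frac n{(n+1)\tau}.\tag{12}$$
Choosing $n$ and $N$ large, and then $a$ large, makes $R_{\rm any}(f)-R_\infty(f)>c$. The claim follows from the definition of $R_\infty$. □

**Proof of Theorem 3.** (a) By Bertrand's postulate there is a prime $t$ with $R/2\le t\le R-1$. The projective plane over $\mathbb F_t$ has $n=t^2+t+1\ge R$ points and $n$ lines. Each line has $t+1$ points, each point lies on $t+1$ lines, and two distinct lines meet in exactly one point.

Let $K$ be any multiple of $n$, and identify the classes with the points of $K/n$ disjoint planes. An instance is a uniformly random line, and it receives one vote for each of its points. This distribution is balanced. For a line $L$ in a plane $\Pi$ and small $\tau$, put
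$$f(L)=\sqrt{1-\tau\log(t+1)}\;v_\Pi+\sqrt{\tau\log(t+1)}\;v_L.$$
Two lines in the same plane satisfy $e^z=e^{1/\tau}\kappa$. Two lines in different planes satisfy $e^z=1$ and $\kappa=0$. As $\tau\to0$, we therefore have $p\to\alpha$ for each of the finitely many batches, including those with $S=0$. Hence $\mathcal E(f)\to0$.

For the anchor $L$, the logits of the $n$ classes of its plane equal $1/\tau-\log(t+1)$, except that the classes on $L$ have an extra $\log(t+1)/(t+1)\le1/e$. It follows that
$$R_{\rm lin}(f)\ge\log n-1/e\ge2\log R-\log4-1/e\ge2\log R-2.$$

(b) Use the construction from the proof of Proposition 1(b), with $a=\lfloor(R+1)/2\rfloor$, $n=R-a$ and $\tau=1/\log N$. We have $\mathbb ES\ge2m/K$ for every anchor, so Chebyshev's inequality gives $P(S<m/K)=O(1/m)$. Also $H(\alpha)\ge\max(0,\log S)$, because $\alpha_b\le1/S$. Hence $\mathbb EH(\alpha)\ge\log(m/K)-o(1)$ as $B\to\infty$. By (12),
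$$\limsup_{B\to\infty}\mathcal E(f)\le R_\infty(f)\le\log(2R)+\frac{\log N}{n+1}.$$
Comparing with (11) and letting $N\to\infty$ gives
$$\Lambda\ge\frac{a(n+1)}R=\frac{\lfloor(R+1)^2/4\rfloor}R\ge\frac{R+2}4.\qquad\square$$
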